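\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{alg}[dfn]{Algorithm}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\title{A short convergence proof for stochastic forward-backward-half forward splitting with variance reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Qin, Zhang, Dong and Rassias that the forward-backward-half forward algorithm with variance reduction converges weakly almost surely in a separable Hilbert space. The expected increment of the Lyapunov function is affine in its reference point. This leads to a single inequality, which gives descent and also shows that weak cluster points are solutions. Neither a maximality theorem for sums of monotone operators nor a stochastic quasi-Fej\'er theorem is needed. Under strong monotonicity, the same inequality gives linear convergence with an improved rate.
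\end{abstract}

\section{Introduction and preliminaries}

Let $\HH$ be a separable real Hilbert space. This paper concerns the problem
\begin{equation}\label{PROB}
\mbox{find } x\in\HH \mbox{ such that } 0\in(A+B+C)x,
\end{equation}
with $A:\HH\to2^{\HH}$ maximally monotone, $B:\HH\to\HH$ monotone and Lipschitz, and $C:\HH\to\HH$ cocoercive. Taking for $A$ the normal cone of a closed convex set, for instance, gives a monotone variational inequality.

Brice\~no-Arias and Davis \cite{FBHF} solved \eqref{PROB} by the forward-backward-half forward method, whose basic form is
\[
y^k=J_{\gamma A}\bigl(x^k-\gamma(B+C)x^k\bigr),\qquad x^{k+1}=y^k+\gamma(Bx^k-By^k),
\]
where $J_{\gamma A}=({\rm Id}+\gamma A)^{-1}$. For $C=0$ this is Tseng's method \cite{Tseng}. When $B=\sum_{i=1}^NB_i$ has many terms, one prefers to sample them and to evaluate the whole sum only occasionally. Alacaoglu and Malitsky \cite{AM} did so for $C=0$ in finite dimension, using the loopless variance reduction of Kovalev et al.\ \cite{KHR}. Qin, Zhang, Dong and Rassias \cite{QZDR} extended that algorithm to \eqref{PROB} under the name VRFBHF. Their main result \cite[Theorem 2.1]{QZDR} is a Lyapunov inequality together with the weak almost sure convergence of the iterates.

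The proof in \cite{QZDR} has three parts. First, the Lyapunov inequality is obtained by expanding inner products into squared distances. Second, weak cluster points are shown to be solutions by a separate argument: two theorems on sums make $A+B+C$ maximally monotone, and the graph of such an operator is sequentially weak--strong closed. Third, the stochastic quasi-Fej\'er theorem of Combettes and Pesquet \cite[Proposition 2.3]{CP}, which rests on the Robbins--Siegmund theorem, gives convergence. The later momentum variants of Qin, Tang and Peng \cite{QTP} draw on the same tools. The abstract scheme of Combettes and Madariaga \cite[Theorem 3.1]{CM} also identifies cluster points through the maximality of a sum.

Here we prove the theorem of \cite{QZDR} from one inequality. The expected increment of the Lyapunov function is an affine function of the reference point, so it is determined by its slope and by its value at $y^k$. Both can be read off from the algorithm, which replaces the expansions of the first part. The second part then needs no theory of its own. Since continuous affine functions are weakly continuous, we can restart the algorithm at a weak cluster point and deduce from the same inequality that it does not move. For the third part, the convergence of nonnegative supermartingales suffices. The ideas taken from earlier work are listed in Remark \ref{credit}.

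We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A weak cluster point of a sequence means the weak limit of a subsequence.

\begin{dfn}
{\rm
Let $\mu,\beta>0$. An operator $T:\HH\to2^{\HH}$ is \emph{monotone} if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Tx$ and $v\in Ty$. It is \emph{$\mu$-strongly monotone} if $T-\mu\,{\rm Id}$ is monotone, and \emph{maximally monotone} if it is monotone and has no proper monotone extension. An operator $T:\HH\to\HH$ is \emph{$\beta$-cocoercive} if $\langle Tx-Ty,x-y\rangle\ge\beta\|Tx-Ty\|^2$ for all $x,y\in\HH$.
}
\end{dfn}

The resolvent of a maximally monotone operator is single-valued, everywhere defined and nonexpansive \cite{Minty}. We need this only for the algorithm to be well defined. Beyond it, we quote two textbook facts.

\begin{lem}[{\cite[Chapter 11]{Williams}}]\label{doob}
A nonnegative supermartingale converges almost surely to a finite limit.
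\end{lem}

\begin{lem}[{\cite[Chapter 2]{BC}}]\label{compact}
A bounded sequence in $\HH$ has a weak cluster point. If it has only one, it converges weakly to that point.
\end{lem}

Section \ref{main} recalls the algorithm and proves first weak almost sure convergence, then linear convergence. The algorithm is unchanged, so we refer to \cite[Section 3]{QZDR} for numerical simulations.

\section{Main Results}\label{main}

The hypotheses and the algorithm are those of \cite{QZDR}.

\begin{asm}\label{CON}\leavevmode
\begin{itemize}
\item[(i)] $A:\HH\to2^{\HH}$ is maximally monotone.
\item[(ii)] $B:\HH\to\HH$ is monotone. There are an oracle $B_\xi$, with $\xi$ drawn from a distribution $Q$ on $\{1,\dots,N\}$, and a constant $L$ such that
\begin{equation}\label{oracle}
\E[B_\xi u]=Bu,\qquad \E\|B_\xi u-B_\xi u'\|^2\le L^2\|u-u'\|^2\qquad(u,u'\in\HH).
\end{equation}
\item[(iii)] $C:\HH\to\HH$ is $\beta$-cocoercive.
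\item[(iv)] $Z=\{z\in\HH:0\in(A+B+C)z\}$ is nonempty.
\end{itemize}
\end{asm}

Thus $B$ is $L$-Lipschitz by Jensen's inequality, and $C$ is $\beta^{-1}$-Lipschitz by the Cauchy--Schwarz inequality.

\begin{alg}[VRFBHF]\label{ALG}
Choose $p\in(0,1]$, $\lambda\in[0,1)$, $\gamma>0$ and $x^0=w^0\in\HH$. For $k=0,1,\dots$, draw $\xi_k$ from $Q$ and set
\begin{align}
\bar x^k&=\lambda x^k+(1-\lambda)w^k,\notag\\
y^k&=J_{\gamma A}\bigl(\bar x^k-\gamma(B+C)w^k\bigr),\label{y}\\
x^{k+1}&=y^k+\gamma(B_{\xi_k}w^k-B_{\xi_k}y^k),\label{x}\\
w^{k+1}&=\begin{cases}x^{k+1}&\mbox{with probability }p,\\ w^k&\mbox{with probability }1-p.\end{cases}\label{w}
\end{align}
All the indices $\xi_k$ and all the coin tosses in \eqref{w} are independent.
\end{alg}

\begin{rem}
Each iterate takes finitely many values, so it is measurable and square integrable. The finiteness of $N$ plays no other role below.
\end{rem}

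\subsection{The weak almost sure convergence}

Let $\E_k$ denote expectation conditional on all the draws made before iteration $k$. These draws determine $x^k$, $w^k$ and $y^k$. The Lyapunov function of \cite{AM,QZDR} and its expected increment are
\[
\Phi_k(z)=\lambda\|x^k-z\|^2+\frac{1-\lambda}{p}\|w^k-z\|^2,\qquad
\Delta_k(z)=\E_k[\Phi_{k+1}(z)]-\Phi_k(z).
\]
We use the constants
\[
\kappa=\lambda+\frac{1-\lambda}{p},\qquad
\delta=1-\lambda-\gamma^2L^2-\frac{\gamma}{2\beta},\qquad
\eta=\frac{p\,\delta}{1-\lambda}.
\]
Since $\sqrt{\Phi_k(z)}$ is a seminorm of the pair $(x^k-z,w^k-z)$, the triangle inequality gives
\begin{equation}\label{tri}
\Bigl|\sqrt{\Phi_k(z)}-\sqrt{\kappa}\,\|y^k-z\|\Bigr|\le\sqrt{\Phi_k(y^k)}.
\end{equation}

\begin{theorem}[{\cite[Theorem 2.1]{QZDR}}]\label{weak}
Suppose that Assumption \ref{CON} holds, and run Algorithm \ref{ALG} with $\lambda\in[0,1)$, $p\in(0,1]$ and
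\begin{equation}\label{step}
0<\gamma<\frac{4\beta(1-\lambda)}{1+\sqrt{1+16\beta^2L^2(1-\lambda)}}.
\end{equation}
Then
\begin{equation}\label{lyap}
\E_k[\Phi_{k+1}(x^*)]\le\Phi_k(x^*)\qquad(x^*\in Z,\ k\ge0),
\end{equation}
and there is a $Z$-valued random variable $x^\infty$ such that $x^k\rightharpoonup x^\infty$ almost surely.
\end{theorem}

\begin{proof}
The upper bound in \eqref{step} is the positive root of $\delta$ as a polynomial in $\gamma$. So \eqref{step} says that $\delta>0$, and then $0<\eta<1$.

\medskip\noindent
\emph{Step 1: the inequality.} We show that $\Delta_k$ is continuous and affine, and that
\begin{equation}\label{key}
\Delta_k(z)+\eta\,\Phi_k(y^k)\le2\gamma\langle v,z-y^k\rangle\qquad\mbox{whenever }v\in(A+B+C)z.
\end{equation}
Averaging over the coin in \eqref{w} gives
\[
\Delta_k(z)=\E_k\|x^{k+1}-z\|^2-\lambda\|x^k-z\|^2-(1-\lambda)\|w^k-z\|^2.
\]
The terms in $\|z\|^2$ cancel. Hence $\Delta_k(z)=\Delta_k(y^k)+2\gamma\langle g^k,z-y^k\rangle$, where
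\[
g^k=\gamma^{-1}(\bar x^k-\E_kx^{k+1})=\gamma^{-1}(\bar x^k-y^k)-Bw^k+By^k.
\]
For the value at $y^k$, \eqref{x} and \eqref{oracle} give
\begin{equation}\label{value}
\Delta_k(y^k)\le-\lambda\|x^k-y^k\|^2-(1-\lambda-\gamma^2L^2)\|w^k-y^k\|^2.
\end{equation}
For the slope, \eqref{y} says that $g^k-Cw^k\in(A+B)y^k$, while $v-Cz\in(A+B)z$. As $A+B$ is monotone and $C$ is cocoercive,
\begin{equation}\label{slope}
\begin{aligned}
\langle g^k-v,z-y^k\rangle&\le\langle Cw^k-Cz,z-y^k\rangle\\
&\le\langle Cw^k-Cz,w^k-y^k\rangle-\beta\|Cw^k-Cz\|^2\le\frac{\|w^k-y^k\|^2}{4\beta}.
\end{aligned}
\end{equation}
Adding $2\gamma$ times \eqref{slope} to \eqref{value} proves \eqref{key}:
\[
\Delta_k(z)-2\gamma\langle v,z-y^k\rangle\le-\lambda\|x^k-y^k\|^2-\delta\|w^k-y^k\|^2\le-\eta\,\Phi_k(y^k).
\]

\medskip\noindent
\emph{Step 2: almost sure limits.} For $z\in Z$, take $v=0$ in \eqref{key}. This gives \eqref{lyap} and, after taking expectations and summing, $\eta\sum_k\E\Phi_k(y^k)\le\Phi_0(z)$. Consequently
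\[
\sum_k\E\|x^{k+1}-y^k\|^2\le\gamma^2L^2\sum_k\E\|w^k-y^k\|^2<\infty.
\]
Let $D$ be a countable dense subset of $Z$. By these two bounds and Lemma \ref{doob}, there is an event $\Xi$ of probability one on which
\[
\Phi_k(y^k)\to0,\qquad x^{k+1}-y^k\to0,\qquad \Phi_k(z)\mbox{ converges for every }z\in D.
\]
Fix an outcome in $\Xi$. By \eqref{tri}, $\|y^k-z\|$ converges for every $z\in D$. In particular, $\{y^k\}$ is bounded.

\medskip\noindent
\emph{Step 3: restarting at a cluster point.} Let $y^{k_j}\rightharpoonup a$. From $\Phi_k(y^k)\to0$ we get $w^k-y^k\to0$ and $\bar x^k-y^k\to0$. Since $B$ and $C$ are Lipschitz, the vectors
\[
v^k=g^k-Cw^k+Cy^k\in(A+B+C)y^k
\]
tend to $0$. Consider a separate run of the algorithm, marked by tildes, that starts at the fixed vector $\tilde x^0=\tilde w^0=a$. For its iteration $0$, \eqref{key} is a deterministic statement about all pairs $(z,v)$ with $v\in(A+B+C)z$. We may therefore insert $(y^{k_j},v^{k_j})$:
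\[
\tilde\Delta_0(y^{k_j})+\eta\kappa\|a-\tilde y^0\|^2\le2\gamma\langle v^{k_j},y^{k_j}-\tilde y^0\rangle\to0.
\]
As $\tilde\Delta_0$ is continuous and affine, the first term tends to $\tilde\Delta_0(a)$, which is nonnegative because $\tilde\Phi_0(a)=0$. Hence $a=\tilde y^0=J_{\gamma A}(a-\gamma(B+C)a)$, that is, $a\in Z$.

\medskip\noindent
\emph{Step 4: convergence.} Let $a$ and $b$ be weak cluster points of $\{y^k\}$. For $z,z'\in D$, the sequence
\[
2\langle y^k,z-z'\rangle=\|y^k-z'\|^2-\|y^k-z\|^2+\|z\|^2-\|z'\|^2
\]
converges, so $\langle a-b,z-z'\rangle=0$. Since $a,b\in Z$, we can let $z\to a$ and $z'\to b$, which gives $a=b$. By Lemma \ref{compact}, $y^k$ converges weakly to a point $x^\infty\in Z$. So does $x^k$, because $x^{k+1}-y^k\to0$.

Outside $\Xi$, let $x^\infty$ be a fixed element of $Z$. The coordinates of $x^\infty$ in an orthonormal basis are measurable, being limits on $\Xi$ of those of $x^k$. As $\HH$ is separable, $x^\infty$ is a random variable.
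\end{proof}

\begin{rem}\label{credit}
The function $\Phi_k$ and the averaging over the coin are due to Alacaoglu and Malitsky \cite[Lemma 2.2]{AM}, and the case $v=0$ of \eqref{key} is contained in the proof in \cite{QZDR}. Splitting $\Delta_k$ into a value and a slope is a stochastic form of the identity behind the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}; see \cite[Lemma 2.9]{Svaiter}. The estimate for $C$ in \eqref{slope} is used in \cite{QZDR}, and it appears in \cite[Lemma 2.8]{Svaiter} as a result of Monteiro and Svaiter. Step 4 is Opial's argument \cite{Opial}, with a countable dense set as in \cite{CP}. Passing to a weak limit in an affine inequality is the principle of Minty's classical monotonicity trick. We have not seen it applied, as in Step 3, to the Lyapunov inequality of a restarted run.
\end{rem}

\begin{rem}
The value $\lambda=0$ is allowed in the statement of \cite[Theorem 2.1]{QZDR}, but the proof there obtains $x^k-y^k\to0$ from the term $\lambda\|x^k-y^k\|^2$. Working with $y^k$ and $x^{k+1}-y^k$ covers all $\lambda\in[0,1)$ at once.
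\end{rem}

\subsection{Linear convergence}

Step 1 and \eqref{tri} also give a linear rate for every admissible choice of parameters. The hypothesis below holds if either $A$ or $B$ is $\mu$-strongly monotone.

\begin{theorem}\label{linear}
In the setting of Theorem \ref{weak}, let $A+B$ be $\mu$-strongly monotone and let $x^*\in Z$. Then
\[
\E\Phi_k(x^*)\le(1-\rho)^k\kappa\|x^0-x^*\|^2,\qquad\mbox{where }\ \frac1\rho=\frac1\eta+\frac{\kappa}{2\gamma\mu}.
\]
In particular, the choice $p\in(0,1)$, $\lambda=1-p$, $\gamma=\min\{\frac{\sqrt p}{2L},\beta p\}$ satisfies \eqref{step}, and with $c=\min\{\gamma\mu,p/4\}$ it gives
\begin{equation}\label{rate}
\E\|x^k-x^*\|^2\le\Bigl(1-\frac c2\Bigr)^k\,\frac{2-p}{1-p}\,\|x^0-x^*\|^2.
\end{equation}
\end{theorem}

\begin{proof}
Strong monotonicity lowers each upper bound in \eqref{slope} by $\mu\|z-y^k\|^2$. With $z=x^*$ and $v=0$, Step 1 therefore gives
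\[
-\Delta_k(x^*)\ge\eta\,\Phi_k(y^k)+2\gamma\mu\|y^k-x^*\|^2
\ge\rho\Bigl(\sqrt{\Phi_k(y^k)}+\sqrt\kappa\,\|y^k-x^*\|\Bigr)^2\ge\rho\,\Phi_k(x^*),
\]
where we used the Cauchy--Schwarz inequality and then \eqref{tri}. Taking expectations and iterating proves the first claim, since $\Phi_0(x^*)=\kappa\|x^0-x^*\|^2$.

For the particular parameters, $\eta=\delta\ge p-p/4-p/2=p/4>0$ and $\kappa=2-p$. Hence \eqref{step} holds and $1/\rho\le4/p+1/(\gamma\mu)\le2/c$. Now \eqref{rate} follows from $(1-p)\|x^k-x^*\|^2\le\Phi_k(x^*)$.
\end{proof}

\begin{rem}
For the same parameters, \cite[Theorem 2.2]{QZDR} gives the bound
\[
\Bigl(1+\frac{c'}{4}\Bigr)^{-k}\frac{2}{1-p}\|x^0-x^*\|^2,\qquad c'=\min\Bigl\{\gamma\mu,\frac{p}{(1+\sqrt p)(4+p)}\Bigr\}.
\]
This follows from \eqref{rate}, because $c'\le c$ and so $1-c/2<1-c'/4<(1+c'/4)^{-1}$.
\end{rem}

\end{document}
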